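# Sample Complexity of Multiple Kernel Learning with Nonnegative and Signed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple kernel learning replaces the choice of a kernel by a convex optimization over the weights of $m$ basis kernels. We determine how many observations this can save in least-square regression. If a convex procedure is accurate with $n$ observations, both at the observed inputs and at new ones, then ridge regression with one fixed kernel, an average of the learned ones, is accurate with $\kappa n$ observations. For targets that depend polynomially, with degree $k$, on Gaussian, Rademacher or spherical parameters, $\kappa$ is of order $(\log m)^k$ for nonnegative weights and $\sqrt m$ for signed weights. Nothing is assumed about the scaling of the kernels, their correlations or the regularization parameter. We also extend the polynomial approximation barrier from fixed kernels to learned kernels. For ridge polynomials of degree $k\geq3$ in dimension $d$, and in explicit ranges of $m$, the best sample size over all dictionaries and all convex procedures is of order $(d/\log m)^k$ with nonnegative weights and $d^k/\sqrt m$ with signed weights. Both values of $\kappa$ are therefore optimal.

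## 1. Introduction

Multiple kernel learning (MKL) lets the data choose the representation while keeping the optimization convex (Lanckriet et al., 2004; Bach et al., 2004; Micchelli and Pontil, 2005). It is well understood when the target is built from a few basis kernels. Bach (2008) gave necessary conditions and sufficient conditions for these kernels to be identified, and Koltchinskii and Yuan (2010) and Suzuki and Sugiyama (2013) obtained fast rates. Generalization bounds show moreover that a dictionary of $m$ kernels costs only a factor $\log m$ in sample size (Cortes et al., 2010; see also Srebro and Ben-David, 2006).

One may thus hope that a large enough dictionary will discover structure that was not put into it by hand. In experiments, however, the plain average of the kernels is hard to beat (Cortes, 2009; Gehler and Nowozin, 2009), which has motivated other penalties (Kloft et al., 2011). A related question concerns the signs of the weights. Lanckriet et al. (2004) allow negative weights, provided that the combination is positive semidefinite, and Bach (2008, Section 3.5) left open whether this has any theoretical advantage.

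Answering these questions requires lower bounds that hold for every dictionary. For one fixed kernel such bounds are known. With much fewer than $d^k$ observations in dimension $d$, a rotation invariant kernel learns only polynomials of degree less than $k$ (Ghorbani et al., 2021), and dimension arguments cover general kernels (Kamath et al., 2020; Hsu, 2025). The MKL estimate ranges over a space of dimension $mn$, so these arguments give only $n\gtrsim d^k/m$. The bounds of Yehudai and Shamir (2019) restrict the number of features and the size of their coefficients. Celentano et al. (2021) prove worst-case computational hardness for $\ell_1$-regularization over all neurons. Celentano and Montanari (2022) prove barriers for convex penalties in linear models with Gaussian designs.

In this paper, we compare all convex procedures with a single kernel. Convexity implies that the *average* of the learned kernels is itself feasible. If the procedure does not fit the noise, the optimality conditions force this average to have few degrees of freedom. If the procedure fits the target, a moment inequality forces the average to fit it too, with somewhat more data. The resulting factor is polylogarithmic in $m$ for nonnegative weights and $\sqrt m$ for signed weights. The second factor is attained by a semidefinite program, which answers Bach's question.

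Section 2 contains the comparison theorem. Section 3 gives matching necessary and sufficient sample sizes for rotation invariant problems. The proofs are in the appendices.

## 2. Comparison with a Single Kernel

We observe $y_i=f(x_i)+\varepsilon_i$, $i=1,\dots,n$. The inputs are i.i.d. copies of a random variable $X$ with an arbitrary distribution $P_X$. Any one target is learned by a kernel tailored to it, so we let the target be random. Lower bounds for random targets imply lower bounds in the worst case.

**(A1)** The $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The target, the inputs and the noise are independent, and $\mathbb E f(X)^4\leq M^4$.

**(A2)** The basis kernels $K_1,\dots,K_m$ are deterministic, measurable and positive semidefinite, with $\mathbb E K_j(X,X)<\infty$.

The reproducing kernel Hilbert spaces (RKHS) of these kernels may intersect, and their scales are arbitrary. The dictionary may be designed with full knowledge of the distributions of $f$ and $X$.

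**Notations.** We write $K_\eta=\sum_j\eta_jK_j$, and $\|\cdot\|_K$ for the RKHS norm of a kernel $K$. The two cones of weights are
$$\Lambda_+=\mathbb R_+^m,\qquad \Lambda_\pm=\{\eta\in\mathbb R^m:\ K_\eta\text{ is positive semidefinite}\}.$$
For a list of points $Z$, $K[Z]$ is the kernel matrix and $g(Z)$ is the vector of values of $g$. The list of training inputs is $\bar X$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P_X)$, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ refer to the empirical distribution. The $L^q$-norm of a random variable is $\|\cdot\|_{L^q}$.

The constant $C$ may change from line to line. In asymptotic statements $\sigma$, $M$ and the degree $k$ are fixed, and everything else may vary. We write $a\gg b$ for $a/b\to\infty$.

### 2.1 Convex Kernel Learning

For $\eta\in\Lambda_\pm$, let
$$J(\eta)=\min_g\ \sum_{i=1}^n(y_i-g(x_i))^2+\|g\|_{K_\eta}^2=y^\top(K_\eta[\bar X]+I)^{-1}y.\tag{1}$$
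The ridge parameter is absorbed in the scale of $\eta$.

Let $\Lambda$ be $\Lambda_+$ or $\Lambda_\pm$. A *convex procedure* with weights in $\Lambda$ is specified by a deterministic nondecreasing family $(\Theta_\rho)_{\rho\geq0}$ of nonempty compact convex subsets of $\Lambda$. It selects a parameter $\hat\rho$ and a minimizer $\hat\eta$ of $J$ over $\Theta_{\hat\rho}$, and returns the corresponding minimizer $\hat f$ in (1). **The parameter $\hat\rho$ may be any random variable.** It may be chosen by cross-validation, or even with knowledge of $f$.

The estimator of Bach (2008), with penalty $\mu_n(\sum_jd_j\|f_j\|_{K_j})^2$ and without constant term, corresponds to
$$\Theta_\rho=\Big\{\eta\geq0:\ \sum_jd_j^2\eta_j\leq\rho\Big\},\qquad \rho=1/(n\mu_n).$$
This includes the group Lasso and, for kernels of rank one, the Lasso over any set of features. Any penalized criterion $J+\lambda\psi$, with $\psi$ convex, coercive and closed, is covered by taking the sublevel sets of $\psi$. In particular, $\ell_p$-MKL is covered.

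We call an estimate *consistent* if both $\|\hat f-f\|_n$ and $\|\hat f-f\|$ tend to zero in probability. The first requirement says that the fitted values remove the noise. Section 3.3 shows that our results need such a requirement.

We use the following optimality condition (see Appendix A.1).

**Proposition 1.** *Let $\alpha=y-\hat f(\bar X)$ be the vector of residuals. For all $\eta\in\Theta_{\hat\rho}$,*
$$\alpha^\top K_\eta[\bar X]\alpha\ \leq\ \|\hat f\|_{K_{\hat\eta}}^2=\alpha^\top\hat f(\bar X)\ \leq\ \|y\|^2.$$

### 2.2 Comparison Results

What can be gained depends on the tails of the distribution of the target.

**(A3)** Every finite linear combination $\xi=\sum_ic_if(z_i)$ of values of $f$ at deterministic points satisfies
$$\|\xi\|_{L^q}\leq(q-1)^{k/2}\|\xi\|_{L^2}<\infty\qquad\text{for all }q\geq2.\tag{2}$$

Inequality (2) holds for every polynomial of degree at most $k$ in independent Gaussian or Rademacher variables (O'Donnell, 2014), or in a uniform point of a sphere (Beckner, 1992). Thus (A3) covers Gaussian processes, ridge polynomials with a random direction, low-rank tensors with Gaussian factors, and polynomial networks with Gaussian weights. It involves neither $P_X$ nor the kernels.

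The following theorem is proved in Appendix B.

**Theorem 2.** *Assume (A1-2), and let*
$$\kappa=\begin{cases}e\,(2\log(em))^k&\text{if }\Lambda=\Lambda_+\text{ and (A3) holds},\\ 3^k\sqrt m&\text{if }\Lambda=\Lambda_\pm\text{ and (A3) holds},\\ m&\text{without (A3)}.\end{cases}$$
*Let $\delta\geq1/n$. Suppose that a convex procedure with weights in $\Lambda$ satisfies $\|\hat f-f\|_n^2\leq\delta$ and $\|\hat f-f\|^2\leq\delta$ with probability at least $1-\delta$. Then there is a deterministic $\bar\eta\in\Lambda$ such that, for every $N\geq\kappa n$, the ridge estimate $\bar f$ with kernel $K_{\bar\eta}$ and $N$ observations satisfies*
$$\mathbb E\|\bar f-f\|_N^2+\mathbb E\min\{1,(\bar f(X)-f(X))^2\}\leq C\delta^{1/4}.$$
*Here $X$ is a new input, and $C$ depends only on $M$ and $\sigma$.*

By (A1), clipping $\bar f$ at level $\delta^{-1/16}$ gives an ordinary mean squared error of at most $C\delta^{1/8}$. Because the accuracy changes, the theorem compares the sample sizes at which learning takes place. It does not compare rates of convergence.

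The vector $\bar\eta$ is the mean of $\hat\eta$ on an event of large probability. If the problem and the procedure are invariant under a group that permutes the kernels transitively, then its coordinates are equal, and the competing kernel is the uniform combination.

Finally, with nonnegative weights, a gain larger than $C(\log m)^k$ is possible only if (A3) fails. It does fail for a target carried by a few kernels drawn at random from a large dictionary, which is the sparse situation for which MKL was designed.

## 3. Rotation Invariant Problems

We now consider targets whose orientation is unknown.

**(A4)** $X$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, and $f(x)=f_0(Ux)$, where $f_0$ is deterministic and $U$ is uniform on the orthogonal group.

Let $\beta$ be the $L^2$-distance from $f_0$ to the polynomials of degree less than $k$, where $k\geq1$. We no longer assume (A3), so $f_0$ is any function bounded in $L^4$.

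### 3.1 Necessary Conditions

The next theorem extends the barrier of Ghorbani et al. (2021) to learned kernels (see Appendix C.2).

**Theorem 3.** *Assume (A1), (A2) and (A4), and let $n,d\to\infty$. Suppose that either*

*(a) the weights are nonnegative, $\log m=o(\sqrt d)$ and $n=o\big((d/\log(em))^k\big)$, or*

*(b) the weights are signed and $n=o(d^k/\sqrt m)$.*

*Then every convex procedure satisfies*
$$\|\hat f-f\|^2\ \geq\ \beta^2\Big(1-\frac{\|\hat f-f\|_n^2}{\sigma^2}\Big)-o_p(1).\tag{3}$$
*In case (a), if also $\log m=o(n)$, then (3) remains true when $\hat f$ is selected in an arbitrary way among the outputs of $m$ convex procedures.*

The raw responses have in-sample error $\sigma^2+o_p(1)$. Thus any procedure that improves on them by a constant factor misses a constant fraction of $\beta^2$. In particular, consistency requires $\beta\to0$. The last statement of the theorem allows further hyperparameters to be tuned. By conditioning, the theorem also applies to random dictionaries that are independent of the data and of the target.

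Suppose that $f_0(x)=\varphi(x_1)$, with $\varphi$ continuous and of polynomial growth. By symmetry its best polynomial approximation is a polynomial in $x_1$. Hence $\beta$ converges to the distance from $\varphi$ to the polynomials of degree less than $k$ under the standard Gaussian measure. For $\varphi(t)=\max(t,0)$ this limit is positive for every $k$. Therefore no convex procedure with nonnegative weights on $\exp(d^{1/3})$ kernels is consistent for one rectified linear unit with polynomially many observations. In contrast, polynomially many observations suffice with the continuum of all units (Bach, 2017).

### 3.2 Sufficient Conditions

Let $\mathcal B_k$ be the convex hull of the functions $\pm(u^\top x)^j$, where $\|u\|=1$ and $0\leq j\leq k$. These are two-layer polynomial networks with bounded output weights. The following theorem is proved in Appendix C.3.

**Theorem 4.** *Let $X$ be as in (A4), let the noise be as in (A1), and let $d\to\infty$. In each of the following cases, there are a dictionary of at most $m$ kernels and a convex procedure that is consistent uniformly over $f\in\mathcal B_k$.*

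*(a) The weights are nonnegative, $k\geq3$, $d^{4k}\leq m\leq\exp(d^{1/10})$ and $n\gg(d/\log m)^k$.*

*(b) The weights are signed, $m=d^{2a}$ for an integer $1\leq a\leq k/2$, and $n\gg d^{k-a}\log d$. If $a\leq k/3$, then $n\gg d^{k-a}$ is enough.*

*In case (b), the procedure is a semidefinite program of size polynomial in $n$ and $d$.*

We make no computational claim in case (a). In case (b) with $a=1$, the feasible set consists of all positive semidefinite combinations with bounded trace $\mathbb EK_\eta(X,X)$. This is the formulation of Lanckriet et al. (2004), with the constraints placed on the kernel instead of its matrix.

Theorems 3 and 4 match (see Appendix C.4).

**Corollary 5.** *Let $k\geq3$ and $f(x)=(u^\top x)^k$, with $u$ uniform on the unit sphere, and let $n,d\to\infty$. Define*
$$n^*=\begin{cases}(d/\log m)^k&\text{for nonnegative weights and }d^{4k}\leq m\leq\exp(d^{1/10}),\\ d^k/\sqrt m&\text{for signed weights and }m=d^{2a},\ a\in\{1,\dots,\lfloor k/3\rfloor\}.\end{cases}$$
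*If $n\gg n^*$, some convex procedure on some dictionary of $m$ kernels is consistent. If $n\ll n^*$, none is. In both cases, the factor $\kappa$ of Theorem 2 cannot be replaced by $o(\kappa)$.*

Negative weights on at most $d^2$ kernels thus divide the sample size by $d$. With nonnegative weights, no dictionary of $\exp(o(d^{1/k}))$ kernels does so, whatever convex penalty is used.

### 3.3 Refinements for Interpolating Procedures

For a fixed kernel, the barrier holds for the out-of-sample error alone. For learned kernels this is false (see Appendix C.5).

**Proposition 6.** *Assume (A1) and (A4) with $f_0(x)=x_1^2$, and let $n\gg d\log d$. There is a convex procedure with nonnegative weights on at most $d^2$ kernels such that $\|\hat f-f\|\to0$ in probability.*

The in-sample error therefore cannot be removed from Theorems 2 and 3. When $n=o(d^2/\log^2d)$, inequality (3) shows that such a procedure must have fitted values no better than the raw responses.

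## 4. Conclusion

We have bounded the saving in sample size that convex kernel learning can achieve over one fixed kernel. For polynomial models, the saving is polylogarithmic in the size of the dictionary with nonnegative weights, and of the order of its square root with signed weights. Both bounds are attained.

Our analysis is limited to the square loss and to constraint sets fixed before the data are seen. It does not cover the adaptive weights of Bach (2008), or nonconvex criteria such as the marginal likelihood. It also remains open whether the phenomenon of Proposition 6, which relies on a specially designed constraint set, can occur with the block $\ell_1$-norm.

## Appendix A. Proof of Optimization Results

### A.1 Proof of Proposition 1

By the representer theorem, $\alpha=(K_{\hat\eta}[\bar X]+I)^{-1}y$ and $\hat f=\sum_i\alpha_iK_{\hat\eta}(\cdot,x_i)$. Hence
$$\|\hat f\|^2_{K_{\hat\eta}}=\alpha^\top K_{\hat\eta}[\bar X]\alpha=\alpha^\top\hat f(\bar X).$$
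This quantity is at most $J(\hat\eta)\leq\|y\|^2$. The derivative of $J$ at $\hat\eta$ in the feasible direction $\eta-\hat\eta$ is $-\alpha^\top(K_\eta[\bar X]-K_{\hat\eta}[\bar X])\alpha$, and it is nonnegative. ∎

### A.2 Degrees of Freedom of the Average Kernel

For a kernel $K$ and a list $Z$ of $N$ independent inputs, let $A=(I+K[Z])^{-1}$ and
$$\nu_N(K)=\frac1N\mathbb E\operatorname{tr}(I-A).$$
This is the mean ridge leverage (see, e.g., El Alaoui and Mahoney, 2015). Define
$$v_Z(x)=\min_{c\in\mathbb R^N}\Big\|K(\cdot,x)-\sum_ic_iK(\cdot,z_i)\Big\|_K^2+\|c\|^2.\tag{4}$$
The minimizer is $c(x)=A\,(K(z_i,x))_{i\leq N}$. If $x$ is appended to $Z$, the Schur complement formula shows that the last diagonal entry of the new matrix $A$ is $1/(1+v_Z(x))$. By exchangeability,
$$\nu_{N+1}(K)=\mathbb E\frac{v_Z(X)}{1+v_Z(X)}.\tag{5}$$
Adding points can only decrease (4), so $\nu_N(K)$ is nonincreasing in $N$.

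The following lemma is the common step of Theorems 2 and 3. The principle that noise forces a minimal amount of regularization appears, for convex penalties, in Bellec (2018).

**Lemma 7.** *Assume (A1-2). Let $\mathcal E$ be an event with $\mathbb P(\mathcal E)\geq2\gamma>0$ on which $\|\hat f-f\|_n^2\leq\delta$ and $\|\hat f\|_{K_{\hat\eta}}^2\leq pn$. There is an event $\mathcal E_0\subset\mathcal E$, with $\mathbb P(\mathcal E_0)\geq\mathbb P(\mathcal E)-\gamma$, such that $\bar\eta=\mathbb E(\hat\eta\mid\mathcal E_0)$ belongs to $\Lambda$ and satisfies, for all $t>0$ and $N\geq n$,*
$$\nu_N(tK_{\bar\eta})\leq\frac{\delta+tp}{\sigma^2}+3\sqrt{\frac{\log(4/\gamma)}n}.$$

**Proof.** Choose a quantile $\rho_0$ such that
$$\mathbb P(\mathcal E,\ \hat\rho>\rho_0)\leq\gamma\leq\mathbb P(\mathcal E,\ \hat\rho\geq\rho_0).$$
Let $\mathcal E_0=\mathcal E\cap\{\hat\rho\leq\rho_0\}$ and $\mathcal E_1=\mathcal E\cap\{\hat\rho\geq\rho_0\}$. On $\mathcal E_0$ we have $\hat\eta\in\Theta_{\rho_0}$, so $\bar\eta\in\Theta_{\rho_0}$ by convexity. On $\mathcal E_1$ the vector $\bar\eta$ is therefore feasible, and Proposition 1 gives $\alpha^\top K_{\bar\eta}[\bar X]\alpha\leq pn$.

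Let $H=I-(I+tK_{\bar\eta}[\bar X])^{-1}$. Since $\varepsilon-\alpha=\hat f(\bar X)-f(\bar X)$, the choice $z=\alpha$ shows that on $\mathcal E_1$,
$$\varepsilon^\top H\varepsilon=\min_{z\in\mathbb R^n}\ \|\varepsilon-z\|^2+t\,z^\top K_{\bar\eta}[\bar X]z\ \leq\ n(\delta+tp).\tag{6}$$

The vector $\bar\eta$ is deterministic, so $H$ is independent of $\varepsilon$, and $0\preccurlyeq H\preccurlyeq I$. Put $s=\log(4/\gamma)$. By Laurent and Massart (2000, Lemma 1), outside an event of probability at most $e^{-s}$,
$$\varepsilon^\top H\varepsilon\geq\sigma^2(\operatorname{tr}H-2\sqrt{ns}).$$
By eigenvalue interlacing, deleting one input decreases $\operatorname{tr}H$ by an amount in $[0,1]$. Replacing one input thus changes it by at most one. By the bounded differences inequality, outside an event of probability at most $e^{-s}$,
$$\operatorname{tr}H\geq n\nu_n(tK_{\bar\eta})-\sqrt{ns}.$$
As $2e^{-s}<\mathbb P(\mathcal E_1)$, these two inequalities and (6) hold together for some outcome. This proves the bound for $N=n$, and monotonicity gives it for $N\geq n$. ∎

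## Appendix B. Detailed Proofs for the Comparison with a Single Kernel

### B.1 A Lemma on Quadratic Forms

**Lemma 8.** *Let $q_1,\dots,q_m$ be nonnegative random variables and $\tau_1,\dots,\tau_m$ nonnegative numbers. Put $q_\eta=\sum_j\eta_jq_j$ and $\tau_\eta=\sum_j\eta_j\tau_j$. In each case below there is a random variable $W\geq0$ such that, almost surely, $q_\eta\leq W\tau_\eta$ for all $\eta\in\Lambda$.*

*(i) If $\Lambda=\Lambda_+$, $r=\log(em)$ and $\|q_j\|_{L^r}\leq D\tau_j$ for all $j$, then one may take $\|W\|_{L^r}\leq eD$.*

*(ii) If $\|q_\eta\|_{L^2}\leq D\tau_\eta$ for all $\eta\in\Lambda$, then one may take $\mathbb EW\leq D\sqrt m$.*

*(iii) If $\|q_\eta\|_{L^1}\leq\tau_\eta$ for all $\eta\in\Lambda$, then one may take $\mathbb EW\leq m$.*

**Proof.** For (i), take $W=\max_jq_j/\tau_j$, with $0/0=0$. Then $\|W\|_{L^r}\leq m^{1/r}D\leq eD$.

For (ii), take an orthonormal basis $(\phi_i)$ of the span of the $q_j$ in $L^2$. By the Cauchy–Schwarz inequality, $W=D(\sum_i\phi_i^2)^{1/2}$ is suitable.

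For (iii), take an Auerbach basis of this span in $L^1$, that is, a basis of unit vectors whose coordinate functionals have norm one. Then $W=\sum_i|\phi_i|$ is suitable. ∎

### B.2 Proof of Theorem 2

We may assume that $\delta$ is smaller than a constant depending on $M$ and $\sigma$, since otherwise $\bar\eta=0$ is suitable.

**Degrees of freedom.** Write $g=\hat f-f$. By Proposition 1,
$$\frac1n\|\hat f\|^2_{K_{\hat\eta}}=\langle\varepsilon-g,f+g\rangle_n\leq\langle\varepsilon,f\rangle_n+\|g\|_n\|\varepsilon-f\|_n.$$
By Markov's inequality and $\delta\geq1/n$, we have $\langle\varepsilon,f\rangle_n\leq\delta^{1/4}$ and $\|\varepsilon-f\|_n\leq\delta^{-1/4}$ with probability at least $1-C\sqrt\delta$.

Put $p=2\delta^{1/4}$. Let $\mathcal E$ be the event on which both squared errors are at most $\delta$ and $\|\hat f\|^2_{K_{\hat\eta}}\leq pn$. Its probability is at least $1-C\sqrt\delta$. Lemma 7, with $\gamma=\sqrt\delta$ and $t=1$, gives $\mathcal E_0$ and $\bar\eta$ such that
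$$\mathbb P(\mathcal E_0^c)\leq C\sqrt\delta,\qquad \nu_N:=\nu_N(K_{\bar\eta})\leq C\delta^{1/4}\quad\text{for all }N\geq n.\tag{7}$$

**Bias.** Let $Z$ be a list of $N\geq\kappa n$ new independent inputs. Put
$$F=f(Z),\quad A=(I+K_{\bar\eta}[Z])^{-1},\quad S=\mathbb E(FF^\top\mid Z),\quad B_N=\frac1N\mathbb E\,F^\top AF.$$
We apply Lemma 8, conditionally on $Z$, to
$$q_\eta=F^\top AK_\eta[Z]AF,\qquad \tau_\eta=\mathbb E(q_\eta\mid Z)=\operatorname{tr}(SAK_\eta[Z]A).$$
For $\eta\in\Lambda$, $q_\eta$ is a sum of squares of linear combinations of values of $f$. Under (A3), the triangle inequality therefore gives $\|q_\eta\|_{L^r}\leq(2r-1)^k\tau_\eta$ for all $r\geq1$. In each of the three cases of the theorem we obtain $W$ such that $\mathbb EW\leq\kappa$ and $q_{\hat\eta}\leq W\tau_{\hat\eta}$.

The pair $(\hat\eta,1_{\mathcal E_0})$ is independent of $Z$, and $\tau_\eta$ is linear in $\eta$. Moreover, $AK_{\bar\eta}[Z]A\preccurlyeq A$. Hence
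$$\mathbb E(1_{\mathcal E_0}\tau_{\hat\eta})=\mathbb P(\mathcal E_0)\,\mathbb E\tau_{\bar\eta}\leq\mathbb E\operatorname{tr}(SA)=NB_N.$$
The reproducing property gives $|(AF)^\top\hat f(Z)|\leq\|\hat f\|_{K_{\hat\eta}}q_{\hat\eta}^{1/2}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,1_{\mathcal E_0}|(AF)^\top\hat f(Z)|\leq(pn\cdot\kappa\cdot NB_N)^{1/2}\leq N(pB_N)^{1/2}.$$
Since $A^2\preccurlyeq A$ and $\|\hat f-f\|^2\leq\delta$ on $\mathcal E_0$, we also have
$$\mathbb E\,1_{\mathcal E_0}|(AF)^\top(F-\hat f(Z))|\leq N(\delta B_N)^{1/2}.$$
Finally, (A1) gives $\mathbb E\,1_{\mathcal E_0^c}F^\top AF\leq NM^2\mathbb P(\mathcal E_0^c)^{1/2}$. Adding the three bounds,
$$B_N\leq(\sqrt p+\sqrt\delta)\sqrt{B_N}+C\delta^{1/4},\qquad\text{and thus}\qquad B_N\leq C\delta^{1/4}.\tag{8}$$

**Prediction errors.** Let $y'=F+\varepsilon'$ be the responses at $Z$. Then $\bar f(Z)-F=-AF+(I-A)\varepsilon'$, so
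$$\mathbb E\|\bar f-f\|_N^2\leq B_N+\sigma^2\nu_N.$$
For a new input, form $A$, $F$ and $y'$ with $N+1$ points, and let $i=N+1$. The estimate built on the first $N$ points satisfies the leave-one-out identity $y'_i-\bar f(z_i)=(Ay')_i/A_{ii}$. Therefore
$$A_{ii}\big(f(z_i)-\bar f(z_i)\big)=(AF)_i+\sum_{j\neq i}A_{ij}\varepsilon'_j.$$
By exchangeability, the right-hand side has mean square at most $B_{N+1}+\sigma^2\nu_{N+1}$, and $\mathbb P(A_{ii}<1/2)\leq2\nu_{N+1}$. It follows that
$$\mathbb E\min\{1,(\bar f(X)-f(X))^2\}\leq4(B_{N+1}+\sigma^2\nu_{N+1})+2\nu_{N+1}.$$
We conclude by (7) and (8). ∎

## Appendix C. Detailed Proofs for Rotation Invariant Problems

We denote by $\mathcal H_\ell$ the space of spherical harmonics of degree $\ell$. These spaces are inequivalent irreducible representations of the orthogonal group, and their dimensions are nondecreasing in $\ell$. Multilinear monomials are harmonic, so $\dim\mathcal H_\ell\geq\binom d\ell$.

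### C.1 A Moment Inequality for Random Rotations

The comparison between orthogonal and Gaussian matrices used below goes back to Marcus and Pisier (1981). Ellis et al. (2024) prove related inequalities on compact groups by a Gaussian coupling. We include a proof of the form that we need.

**Lemma 9.** *Let $g,h\in L^2(P_X)$, with $h$ orthogonal to the polynomials of degree less than $k$. For $2\leq q\leq c_k\sqrt d$,*
$$\|\langle g,h\circ U\rangle\|_{L^q}\leq C_k(q/d)^{k/2}\|g\|\,\|h\|,$$
*where $c_k,C_k>0$ depend only on $k$.*

**Proof.** Assume $\|g\|=\|h\|=1$, and let $g_\ell,h_\ell$ be the components in $\mathcal H_\ell$. Identify $\mathcal H_\ell$ isometrically with the symmetric traceless tensors of order $\ell$, so that
$$\zeta_\ell:=\langle g_\ell,h_\ell\circ U\rangle=\langle h_\ell,U^{\otimes\ell}g_\ell\rangle.$$

Let $\Gamma$ be a $d\times d$ standard Gaussian matrix with polar decomposition $\Gamma=UR$. Then $U$ is uniform and independent of $R$, and the law of $R$ is invariant under orthogonal conjugation. By Schur's lemma, the compression of $\mathbb ER^{\otimes\ell}$ to $\mathcal H_\ell$ is a scalar $\lambda_\ell$. We evaluate it on the complex traceless tensor $z^{\otimes\ell}$, where $z=(e_1+ie_2)/\sqrt2$. Jensen's inequality gives
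$$\lambda_\ell=\mathbb E\Big(\frac{R_{11}+R_{22}}2\Big)^\ell\geq\Big(\frac{\mathbb E\operatorname{tr}R}d\Big)^\ell\geq(d/3)^{\ell/2}.$$
The last step follows from Hölder's inequality, since $\mathbb E\operatorname{tr}R^2=d^2$ and $\mathbb E\operatorname{tr}R^4=d^2(2d+1)\leq3d^3$.

Let $\xi=\langle h_\ell,\Gamma^{\otimes\ell}g_\ell\rangle$, so that $\mathbb E(\xi\mid U)=\lambda_\ell\zeta_\ell$. In Wick's formula for $\mathbb E\xi^2$, any pairing inside one factor vanishes, because the tensors are traceless. Hence $\mathbb E\xi^2=\ell!\,\|g_\ell\|^2\|h_\ell\|^2\leq\ell^\ell$. Jensen's inequality and (2) for Gaussian polynomials give
$$\|\zeta_\ell\|_{L^q}\leq(3q\ell/d)^{\ell/2}.$$

Let $L=\lceil kq\rceil$, and choose $c_k$ so that $3qL/d\leq1/4$. Then
$$\sum_{\ell=k}^L\|\zeta_\ell\|_{L^q}\leq(3q/d)^{k/2}\sum_{\ell\geq k}\ell^{k/2}2^{k-\ell}\leq C_k(q/d)^{k/2}.$$
The remainder $\zeta=\sum_{\ell>L}\zeta_\ell$ satisfies $|\zeta|\leq1$. By Schur orthogonality, $\mathbb E\zeta^2\leq1/\dim\mathcal H_L\leq(L/d)^L$. Thus $\|\zeta\|_{L^q}\leq(L/d)^{L/q}\leq(2kq/d)^k$, which completes the proof. ∎

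Let $Q$ be a nonnegative trace-class operator on $L^2(P_X)$. By diagonalizing $Q$ and using the triangle inequality, we deduce that for $1\leq r\leq c_k\sqrt d/2$,
$$\|\langle h\circ U,Q(h\circ U)\rangle\|_{L^r}\leq C(r/d)^k\|h\|^2\operatorname{tr}Q.\tag{9}$$

### C.2 Proof of Theorem 3

Put $r=\log(em)$ in case (a), and $r=1$ in case (b).

**Reduction to one event.** Suppose that (3) fails. Along a subsequence, it is then violated by a fixed amount with probability bounded away from zero. When this happens, $1-\|\hat f-f\|_n^2/\sigma^2$ lies in $[0,1]$. We cut $[0,1]$ into finitely many short intervals, bound $\|y\|^2/n$ by Markov's inequality, and extract a subsequence along which $\beta$ converges.

This gives constants $s\in(0,1]$, $b\geq0$ and $p>0$, with $b<s\lim\beta^2$. It also gives events $\mathcal E$, of probability bounded away from zero, on which
$$\|\hat f-f\|_n^2\leq(1-s)\sigma^2,\qquad\|\hat f-f\|^2\leq b,\qquad\|y\|^2\leq pn.$$
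If $\hat f$ is selected among $m$ procedures, we further restrict $\mathcal E$ to the procedure most often selected on it. This divides $\mathbb P(\mathcal E)$ by at most $m$.

By Proposition 1, Lemma 7 applies with $\gamma=\mathbb P(\mathcal E)/2$, and $\log(4/\gamma)=o(n)$. Let $\mathcal E_0$ and $\bar\eta$ be as in that lemma. In all cases $\mathbb P(\mathcal E_0)^{-1/r}$ is bounded. By Hölder's inequality, every random variable $\xi$ satisfies
$$\mathbb E(|\xi|\mid\mathcal E_0)\leq C\|\xi\|_{L^r}.\tag{10}$$

**Normalization of the kernels.** Choose $0<s'<s''<s$ such that $b<s'\lim\beta^2$, and let $t=\sigma^2(s-s'')/(2p)$. Lemma 7 gives $\nu_{n+1}(tK_{\bar\eta})\leq1-s''$ for $n$ large. By (5), there is a deterministic list $Z=(z_1,\dots,z_n)$ for which the function $v_Z$ associated with $tK_{\bar\eta}$ satisfies
$$\int\frac{v_Z}{1+v_Z}\,dP_X\leq1-s''.$$
For a large enough constant $v_0$, the set $G=\{v_Z\leq v_0\}$ then has $P_X(G)\geq s'$.

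Let $c(x)$ be the minimizer in (4). Its coordinates are in $L^2(P_X)$ by (A2). Let $\Pi$ be the orthogonal projection onto the span of $1_Gc_1,\dots,1_Gc_n$. For $\eta\in\Lambda$, define
$$\Psi_\eta(x)=1_G(x)\Big(K_\eta(\cdot,x)-\sum_ic_i(x)K_\eta(\cdot,z_i)\Big).$$
Let $Q_\eta$ be the integral operator on $L^2(P_X)$ with kernel $\langle\Psi_\eta(x),\Psi_\eta(x')\rangle_{K_\eta}$. The reproducing property shows that $Q_\eta$ is linear in $\eta$. It is nonnegative, and its trace is at most $\mathbb E\|\Psi_\eta(X)\|^2_{K_\eta}<\infty$. By (4),
$$\operatorname{tr}Q_{\bar\eta}\leq v_0/t.\tag{11}$$
The set $G$ and the operators $\Pi$ and $Q_\eta$ are deterministic.

**A direction that is not learned.** Let $h_0$ be the component of $f_0$ orthogonal to the polynomials of degree less than $k$. Put $h=h_0\circ U$ and $w=(I-\Pi)(1_Gh)$. The function $w$ vanishes outside $G$ and is orthogonal to every $1_Gc_i$. Hence
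$$\langle\hat f,w\rangle=\int\langle\hat f,\Psi_{\hat\eta}(x)\rangle_{K_{\hat\eta}}w(x)\,dP_X(x).$$
With $q_\eta=\langle w,Q_\eta w\rangle$, we thus have $\langle\hat f,w\rangle^2\leq pn\,q_{\hat\eta}$ on $\mathcal E_0$.

The variable $q_\eta$ is a nonnegative quadratic form in $h$, with trace at most $\tau_\eta=\operatorname{tr}Q_\eta$. By (9) and Lemma 8, we have $q_\eta\leq W\tau_\eta$ on $\Lambda$, where
$$\|W\|_{L^r}\leq C(r/d)^k\ \text{ in case (a)},\qquad\|W\|_{L^r}\leq C\sqrt m/d^k\ \text{ in case (b)}.$$
Both bounds are $o(1/n)$. The Cauchy–Schwarz inequality, (10) and (11) give
$$\mathbb E\big(|\langle\hat f,w\rangle|\mid\mathcal E_0\big)\leq\big(pn\ \mathbb E(W\mid\mathcal E_0)\ \operatorname{tr}Q_{\bar\eta}\big)^{1/2}\to0.\tag{12}$$

**Contradiction.** By (9), the $L^r$-norm of $\|\Pi(1_Gh)\|^2$ is at most $Cn(r/d)^k$, which tends to zero.

By (A1) and by (2) applied to the polynomial $f_0-h_0$, the function $h_0$ is bounded in $L^4$. The functions $f_0h_0$ and $h_0^2$ are therefore bounded in $L^2$, and both have mean $\beta^2$. Put $\theta=P_X(G)\beta^2$. By Lemma 9 with $k=1$, both $\langle f,1_Gh\rangle-\theta$ and $\|1_Gh\|^2-\theta$ tend to zero in $L^r$.

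Combining these facts with (10) and (12), we find outcomes in $\mathcal E_0$ for which
$$\langle\hat f,w\rangle=o(1),\qquad\langle f,w\rangle=\theta+o(1),\qquad\|w\|^2\leq\theta+o(1).$$
For these outcomes,
$$\theta-o(1)\leq\|f-\hat f\|\,\|w\|\leq\sqrt{b(\theta+o(1))}.$$
Since $\theta\geq s'\beta^2$, this implies $b\geq s'\lim\beta^2$, a contradiction. ∎

### C.3 Proof of Theorem 4

Let $\mathcal C$ be the set of kernels given by a compact convex set of weights, and let $\Omega(g)=\inf_{K\in\mathcal C}\|g\|_K$. We have $\|g\|_K\leq1$ if and only if $K-g\otimes g$ is positive semidefinite. It follows that the unit ball of $\Omega$ is convex. For a standard Gaussian vector $\xi\in\mathbb R^n$, put
$$\omega=\mathbb E\sup_{\Omega(g)\leq1}\langle\xi,g\rangle_n=\frac1n\mathbb E\max_{K\in\mathcal C}(\xi^\top K[\bar X]\xi)^{1/2}.$$

**Lemma 10.** *Suppose that the RKHS of the kernels in $\mathcal C$ consist of polynomials of degree at most $k$. Suppose that every $f\in\mathcal B_k$ is within $L^2$-distance $\epsilon$ of some $g$ with $\Omega(g)\leq C_0$, where $C_0$ is fixed. If $\epsilon\to0$ and $\omega\to0$, then the procedure with feasible set $\mathcal C/(n\mu)$, where $\mu=\sqrt\omega+\epsilon$, is consistent uniformly over $\mathcal B_k$.*

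**Proof.** The estimate minimizes $\|y-g\|_n^2+\mu\Omega(g)^2$. Comparing it with the approximation of $f$ gives
$$\|\hat f-f\|_n^2+\mu\Omega(\hat f)^2\leq O_p(\epsilon^2)+\mu C_0^2+O_p(\omega)\big(\Omega(\hat f)+C_0\big).$$
Hence $\Omega(\hat f)\leq C_0+1$ with probability tending to one, and $\|\hat f-f\|_n\to0$ in probability. Symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbb E\sup_{\Omega(g)\leq C_0+1}\Big|\frac1n\sum_i|g-f|(x_i)-\int|g-f|\,dP_X\Big|\leq C(\omega+n^{-1/2}).\tag{13}$$
So $\hat f-f\to0$ in $L^1(P_X)$, in probability. By (2) and Hölder's inequality, the $L^2$-norm of a polynomial of degree at most $k$ is at most $3^k$ times its $L^1$-norm. All bounds are uniform in $f$. ∎

We use two inequalities from Tropp (2015, Theorems 5.1.1 and 4.1.1). For independent positive semidefinite $D\times D$ matrices $T_i$ with spectral norms at most $R$,
$$\mathbb E\Big\|\sum_iT_i\Big\|\leq2\Big\|\sum_i\mathbb ET_i\Big\|+R\log D.\tag{14}$$
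For deterministic $D_1\times D_2$ matrices $T_i$,
$$\Big(\mathbb E\Big\|\sum_i\xi_iT_i\Big\|\Big)^2\leq2\log(D_1+D_2)\max\Big\{\Big\|\sum_iT_iT_i^\top\Big\|,\Big\|\sum_iT_i^\top T_i\Big\|\Big\}.\tag{15}$$

**Nonnegative weights.** We use nets on small blocks of coordinates, a device familiar from the approximation of balls by polytopes (see Brieden et al., 2001).

Let $\lambda\to\infty$ so slowly that $\lambda\leq\log d$ and $n\gg(\lambda d/\log m)^k$. Put $b=\lfloor\log m/(2k\lambda)\rfloor\geq2$. Split the coordinates into $L=\lceil d/b\rceil$ blocks of size at most $b$. Then $L\geq d^{9/10}$ and $n\gg L^k$. On the unit sphere of each block, choose a $3e^{-\lambda}$-net with at most $e^{\lambda b}\leq m^{1/(2k)}$ elements.

The dictionary consists of the kernels $\phi(x)\phi(x')$, where $\phi$ is a product of at most $k$ linear forms taken from these nets. Their number is at most $(1+Lm^{1/(2k)})^k\leq m$.

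Choosing one vector in each net gives a $d\times L$ matrix $V$ with orthonormal columns. There are at most $e^{2\lambda d}$ such matrices. Each kernel
$$K_V(x,x')=(1+x^\top VV^\top x')^k$$
is a nonnegative combination of the dictionary. We let $\mathcal C$ be the convex hull of the $K_V$.

Every unit vector $u$ is within distance $3e^{-\lambda}$ of a unit vector $u'$ in the range of some $V$. For $j\leq k$, the function $(u'^\top x)^j$ has $K_V$-norm at most one, and it is within $L^2$-distance $Ce^{-\lambda}$ of $(u^\top x)^j$. By convexity, the approximation hypothesis of Lemma 10 holds.

It remains to bound $\omega$. Gaussian concentration, conditionally on the inputs, gives
$$n^2\omega^2\leq C\,\mathbb E\max_V\operatorname{tr}K_V[\bar X]+C\lambda d\ \mathbb E\max_V\|K_V[\bar X]\|.$$
Let $\Phi_V(x)=(1,V^\top x)^{\otimes k}$ be the feature map of $K_V$. We have $\|\Phi_V(x)\|^2\leq(1+d)^k$. By (2), with $X'$ an independent copy of $X$,
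$$\mathbb E\|\Phi_V(X)\|^2\leq CL^k,\qquad\|\mathbb E\Phi_V(X)\Phi_V(X)^\top\|\leq\big(\mathbb EK_V(X,X')^2\big)^{1/2}\leq CL^{k/2}.$$
Apply (14) to block-diagonal matrices indexed by $V$, first with blocks $\|\Phi_V(x_i)\|^2$ and then with blocks $\Phi_V(x_i)\Phi_V(x_i)^\top$. In both cases $\log D\leq C\lambda d$. We obtain
$$n^2\omega^2\leq C\big(nL^k+n\lambda dL^{k/2}+d^k(\lambda d)^2\big).$$
Since $k\geq3$, $L\geq d^{9/10}$ and $\lambda\leq\log d$, we have $\lambda d\leq L^{k/2}$ and $d^k(\lambda d)^2\leq L^{2k}$ for $d$ large. Thus $\omega^2\leq C(L^k/n+L^{2k}/n^2)\to0$, and Lemma 10 proves (a).

**Signed weights.** We use the representation of the trace norm as kernel learning (Argyriou et al., 2008), applied to an unfolding of the coefficient tensor as in Mu et al. (2014).

Let $\phi(x)\in\mathbb R^{D_1}$ list an orthonormal basis of the homogeneous polynomials of degree $a$ on the sphere. Let $\psi(x)\in\mathbb R^{D_2}$ list an orthonormal basis of the polynomials of degree at most $k-a$. Then $D_1\leq d^a$, $D_1\leq D_2$, and $D_2$ is of order $d^{k-a}$. Rotation invariance gives $\|\phi(x)\|^2=D_1$ and $\|\psi(x)\|^2=D_2$ for all $x$.

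For a symmetric matrix $B$, let
$$K_B(x,x')=\big(\phi(x)^\top B\phi(x')\big)\big(\psi(x)^\top\psi(x')\big).$$
The dictionary is given by the matrices $B=(e_i+e_j)(e_i+e_j)^\top$, $i\leq j$. They span the symmetric matrices, and their number is at most $d^{2a}$. We take
$$\mathcal C=\{K_B:\ B\succcurlyeq0,\ \operatorname{tr}B\leq1\}.$$
By a Schur complement, minimizing $J$ over a multiple of $\mathcal C$ is a semidefinite program. For $a=1$ we may take $\phi(x)=x$. Then $K_B(x,x)=D_2\,x^\top Bx$, so $K_B$ is positive semidefinite exactly when $B$ is, and $\mathbb EK_B(X,X)=D_2\operatorname{tr}B$. This justifies the remark after Theorem 4.

If $g_1$ is in the span of $\phi$ and $g_2$ is in the span of $\psi$, a matrix $B$ of rank one shows that $\Omega(g_1g_2)\leq\|g_1\|\,\|g_2\|$. Hence every product of $j$ unit linear forms, with $a\leq j\leq k$, has $\Omega\leq C$. A product of $j<a$ forms becomes an average of such products after multiplication by a power of $\|x\|^2/d=1$. Thus $\Omega\leq C$ on $\mathcal B_k$.

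Write $\phi_i=\phi(x_i)$, $\psi_i=\psi(x_i)$ and $\Xi=\sum_i\xi_i\phi_i\psi_i^\top$. Since $\xi^\top K_B[\bar X]\xi=\operatorname{tr}(B\Xi\Xi^\top)$, we have $\omega=\mathbb E\|\Xi\|/n$. Inequalities (15) and (14) give
$$n^2\omega^2\leq C\log d\ (nD_2+D_1D_2\log d).$$
So $\omega\to0$ when $n\gg D_2\log d$.

If $3a\leq k$, then $D_1^2\leq CD_2$, and we write instead
$$\Xi\Xi^\top=nD_2I+D_2\sum_i(\xi_i^2\phi_i\phi_i^\top-I)+\sum_{i\neq j}\xi_i\xi_j(\psi_i^\top\psi_j)\phi_i\phi_j^\top.$$
The mean squared Frobenius norms of the last two terms are at most $3nD_1^2D_2^2$ and $2n^2D_1^2D_2$. For $n\geq D_2$ this gives $\mathbb E\|\Xi\|^2\leq CnD_2$. So $\omega\to0$ when $n\gg D_2$, and Lemma 10 proves (b). ∎

### C.4 Proof of Corollary 5

The target belongs to $\mathcal B_k$ and satisfies (A1), (A3) and (A4), with $\beta^2\to k!$. The first two claims therefore follow from Theorems 4 and 3.

For the last claim, consider ridge regression with any fixed kernel and $N$ observations, with $A$ and $S$ as in Appendix B.2. Harmonic components of different degrees are uncorrelated. Hence $S\succcurlyeq\beta^2T$, where $T$ is the matrix of the reproducing kernel of $\mathcal H_k$, normalized to have unit diagonal. Its off-diagonal entries have mean square $1/\dim\mathcal H_k$. Therefore
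$$\begin{aligned}\mathbb E\|\bar f-f\|_N^2&\geq\frac1N\mathbb E\Big(\beta^2\|A\|_F^2+\sigma^2\|I-A\|_F^2-\beta^2\sqrt N\|T-I\|_F\Big)\\&\geq\frac{\beta^2\sigma^2}{\beta^2+\sigma^2}-\beta^2\sqrt{\frac N{\dim\mathcal H_k}}.\end{aligned}$$
This is bounded away from zero when $N=o(d^k)$.

In both cases $\kappa n^*$ is of order $d^k$. If Theorem 2 held with some $\kappa'=o(\kappa)$, we could choose $n\gg n^*$ such that $N=\lceil\kappa'n\rceil=o(d^k)$. A consistent convex procedure exists for this $n$, so the error above would tend to zero, a contradiction. ∎

### C.5 Proof of Proposition 6

In the space of polynomials of degree at most two on the sphere, take a simplex that contains $\mathcal B_2$. Denote its vertices by $g_1,\dots,g_m$, so that $m\leq d^2$ for $d$ large. Fix a set $\Delta$ with $P_X(\Delta)=d^{-1/2}$. For $\tau>0$, define
$$\phi_j=1_\Delta+g_j1_{\Delta^c},\qquad K_j(x,x')=\phi_j(x)\phi_j(x')+\tau1_{\{x=x'\notin\Delta\}}.$$
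The feasible set is
$$\Theta=\Big\{\eta\geq0:\ \sum_j\eta_j=1,\ \sum_j\eta_jg_j\in\mathcal B_2\Big\}.$$

The inputs are almost surely distinct, so the diagonal part of the kernel can be minimized out in (1). We get $\hat f=\sum_j\hat c_j\phi_j$ almost everywhere, where $(\hat c,\hat\eta)$ minimizes $F_0+F_1/(1+\tau)$ with
$$F_0=\sum_{x_i\in\Delta}\Big(y_i-\sum_jc_j\Big)^2+\sum_j\frac{c_j^2}{\eta_j},\qquad F_1=\sum_{x_i\notin\Delta}\Big(y_i-\sum_jc_jg_j(x_i)\Big)^2.$$
By the Cauchy–Schwarz inequality, the minimizers of $F_0$ are the pairs $(s\eta,\eta)$ with $\eta\in\Theta$, where
$$s=\frac{\sum_{x_i\in\Delta}y_i}{1+\#\{i:x_i\in\Delta\}}.$$

The function $F_0$ has compact sublevel sets, and $F_1$ is continuous and nonnegative. As $\tau\to\infty$, every cluster point of minimizers therefore minimizes $F_1$ among the minimizers of $F_0$. We may thus choose a deterministic $\tau$, depending on $n$ and $d$, such that
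$$\|\hat f-s1_\Delta-s\hat g1_{\Delta^c}\|=o_p(1),$$
where $\hat g$ is a minimizer of $\sum_{x_i\notin\Delta}(y_i-sg(x_i))^2$ over $g\in\mathcal B_2$.

The target has mean one. Lemma 9 with $k=1$ gives $\langle1_\Delta,f\rangle=P_X(\Delta)(1+o_p(1))$. Sampling errors are $O_p(n^{-1/2})=o_p(P_X(\Delta))$, so $s\to1$ in probability.

By Appendix C.3 with $k=2$ and $a=1$, the Gaussian complexity of $\mathcal B_2$ is $O(\omega)$ with $\omega\to0$. Multiplying the class by $1_{\Delta^c}$ does not increase this complexity. Comparing $\hat g$ with $f\in\mathcal B_2$ gives
$$\|(s\hat g-f)1_{\Delta^c}\|_n^2\leq(s-1)^2\|f\|_n^2+O_p(\omega)=o_p(1).$$
As in (13), it follows that $(\hat g-f)1_{\Delta^c}\to0$ in $L^1(P_X)$, in probability. The convergence also holds in $L^2(P_X)$, because $\mathcal B_2$ is bounded in $L^4$. Finally $\|(s-f)1_\Delta\|=o_p(1)$, since $P_X(\Delta)\to0$. ∎
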